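\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}

\title{Weighted Affine Congestion Games with Inconsistent Priorities:
Arbitrary Strategy Spaces and a Polylogarithmic Threshold
for Approximate Pure Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Congestion games with priorities connect congestion games with two-sided
markets. For a model with finite delays, Takazawa (2024) proved that pure Nash
equilibria exist if all resources have the same priorities or if the strategy
spaces are matroids. Without these restrictions, or with weighted players,
equilibria can fail to exist. We determine, up to the exponent of a logarithm,
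how severe this failure can be for affine delays. Every affine game with $n$
players has an $O(\log^3 n)$-approximate pure Nash equilibrium, for arbitrary
strategy spaces, weights, and resource-dependent priorities with ties. Some
weighted affine games, with exponentially many strategies, require a factor of
$\Omega(\sqrt{\log n/\log\log n})$. The upper bound is attained in
deterministic polynomial time when the strategies are listed explicitly, and
the factor $O(\log^2 n\log(nm))$ is attained in networks with $m$ arcs. We also
obtain a constant factor for weighted affine singleton games, and the factor
$O(\log^d n)$ for unweighted games with polynomial delays of fixed degree $d$
and nonnegative coefficients.
\end{abstract}

\section{Introduction}

Priorities are a common way of rationing a congested resource. Whether selfish
users can settle down under them is a basic question for both congestion games
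and two-sided markets.

In a \emph{congestion game} \cite{Ros73}, each player selects a set of
resources and pays the sum of their delays. These games always have pure Nash
equilibria, and for affine delays this remains true with weighted players
\cite{FKS05}. In a \emph{two-sided market} \cite{GS62}, the resources also rank
the players. Ackermann, Goldberg, Mirrokni, R\"oglin, and V\"ocking
\cite{AGMRV08} combined the two settings by letting a resource serve only its
most prioritized users. In the models of Farzad, Olver, and Vetta \cite{FOV08}
and of Bil\`o and Vinci \cite{BV23}, the other users are served as well, after
a finite wait.

Takazawa \cite{Tak24} unified the models of \cite{AGMRV08} and \cite{BV23}. His
existence theorems require either \emph{consistent} priorities, meaning that
all resources rank the players in the same way, or matroid strategy spaces.
Some restriction is necessary. Ravindran Vijayalakshmi, Schr\"oder, and Tamir
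\cite{RST19} showed that, with inconsistent priorities, equilibria can be lost
by allowing either general strategy spaces or weights. See Table~\ref{TABold}.

\begin{table}[t]
\centering\small
\caption{Previous results for inconsistent priorities and affine delays.}
\label{TABold}
\begin{tabular}{lll}
\toprule
 & \textbf{Unit Weights} & \textbf{Arbitrary Weights}\\ \midrule
\textbf{Singleton Game} & An equilibrium exists \cite{RST19,Tak24}
 & There may be none \cite{RST19}\\
\textbf{General Game} & There may be none \cite{RST19}
 & There may be none \cite{RST19}\\ \bottomrule
\end{tabular}
\end{table}

This leaves the general model, which includes routing with a separate priority
order on each arc, without a stability guarantee. It is natural to ask for an
\emph{$\alpha$-approximate} pure Nash equilibrium, in which no player can reduce
her cost by a factor larger than $\alpha$. For weighted games without
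priorities this question is well studied \cite{CF21,CGGPW23}, and a constant
factor suffices for polynomial delays of fixed degree. The proofs use
approximate potential functions. With priorities the interaction is one-sided:
a player can move cheaply to the front of a queue and delay everyone behind her.
We are not aware of an earlier bound for weighted games with inconsistent
priorities that depends only on the number $n$ of players.

Our main contribution is that the best factor $\alpha^*(n)$ that can be
guaranteed in all weighted affine games with priorities is polylogarithmic:
\[
\Omega\bigl(\sqrt{\log n/\log\log n}\bigr)\;\le\;\alpha^*(n)\;\le\;O(\log^3 n).
\]
The upper bound (Theorem~\ref{THMmain}) does not depend on the strategy spaces,
the number of resources, the coefficients, or the weights. It also holds in a
stronger form. For every fixed $\theta>0$, each player can be kept within a
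factor $1+\theta$ of each alternative, up to $O(\log^3 n)$ times her \emph{own}
service time on that alternative, however heavy the other players are. The
proof gives a polynomial algorithm for explicitly listed strategies and, with a
slightly weaker factor, for networks. The lower bound (Theorem~\ref{THMlower})
rules out every constant factor. It uses three weights, three priority orders,
and exponentially many strategies. We further give better bounds for singleton
games and for unit weights, the latter also for non-affine delays.
Table~\ref{TABnew} lists the results.

\begin{table}[t]
\centering\small
\caption{Our approximation factors for inconsistent priorities. Delays are
affine unless a degree is given.}
\label{TABnew}
\begin{tabular}{lll}
\toprule
 & \textbf{Unit Weights} & \textbf{Arbitrary Weights}\\ \midrule
\textbf{Singleton Game} & --- & $64$ (Theorem \ref{THMsingleton})\\ \midrule
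\textbf{General Game} & $O(\log^d n)$ for fixed degree $d$
 & $O(\log^3 n)$ (Theorem \ref{THMmain})\\
 & (Theorem \ref{THMnonaffine})
 & $\Omega(\sqrt{\log n/\log\log n})$ (Theorem \ref{THMlower})\\ \bottomrule
\end{tabular}
\end{table}

The starting point of the upper bound is the standard idea of sampling from a
fractional equilibrium (see, e.g., \cite{AS13}). Sampling alone does not
suffice, because the random choice of one heavy player can change the cost of a
light player by an arbitrary factor. We first change the waiting times by a
factor of at most $1+\theta$, so that the antisymmetric part of the interaction
is controlled by its symmetric part. For this we use the dyadic decomposition of
prefix sums, familiar from the Rademacher--Menshov inequality and from private
counting \cite{DNPR10}. We then alternately sample and recompute a fractional
equilibrium, charging tolls for switching so that the error halves in each
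round. Repeated rounding with a shrinking remainder is in the spirit of partial
colouring \cite{Bec81} and of the committee selection of Jiang, Munagala, and
Wang \cite{JMW20}. Our tolls are scaled to the individual strategy, which is
what makes the guarantee multiplicative.

Section~\ref{SECpre} recalls the earlier models and results, and
Section~\ref{SECmodel} defines the weighted affine model.
Section~\ref{SECsingleton} treats singleton games. The main upper and lower
bounds are proved in Sections~\ref{SECmain} and \ref{SEClower}.
Section~\ref{SECnonaffine} concerns non-affine delays.

\section{Preliminaries}\label{SECpre}

We write $\RR_+$ for the nonnegative reals, $\ZZ_{++}$ for the positive
integers, and $[k]$ for $\{1,\dots,k\}$. For numbers $a_e$ and a set $T$ of
indices, let $a(T)=\sum_{e\in T}a_e$. Powers of two and of four may have
negative exponents.

\subsection{Congestion Games and Approximate Equilibria}

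Let $N=[n]$, with $n\ge2$, be the set of players and $E$ a finite set of
resources. Player $i$ has a nonempty strategy space $\cS_i\subseteq 2^E$. The
game is a \emph{singleton game} if all strategies have one element. For a
strategy profile $S=(S_1,\dots,S_n)$, let $N_e(S)=\{i\colon e\in S_i\}$. The
cost $\gamma_i(S)$ is the sum of the delays that the resources in $S_i$ impose
on $i$. We write $(S_{-i},T)$ for the profile in which $S_i$ is replaced by $T$.
The profile $S$ is an \emph{$\alpha$-approximate pure Nash equilibrium} if
\[
\gamma_i(S)\le\alpha\,\gamma_i(S_{-i},T)\qquad(i\in N,\ T\in\cS_i).
\]
For $\alpha=1$ it is a pure Nash equilibrium.

\subsection{Priority-Based Congestion Games}\label{SECtak}

In the model of Takazawa \cite{Tak24}, a resource $e$ has a priority function
$p_e\colon N\to\ZZ_{++}$, where smaller values are preferred. It imposes the
delay $d_e(x,y)$ on a user $i$, where $x$ counts the users $j$ with
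$p_e(j)<p_e(i)$ and $y$ counts those with $p_e(j)=p_e(i)$, including $i$. The
function $d_e$ is nondecreasing in both arguments and satisfies
$d_e(x,y)\le d_e(x+y-1,1)$.

\begin{theorem}[\cite{Tak24}]
A priority-based congestion game has a pure Nash equilibrium if all the
functions $p_e$ coincide, or if each $\cS_i$ is the base family of a matroid.
\end{theorem}

The model of Bil\`o and Vinci \cite{BV23} is the case of consistent priorities
and
\begin{equation}\label{EQbv}
d_e(x,y)=a_e\Bigl(x+\frac{y+1}{2}\Bigr)+b_e .
\end{equation}

\subsection{Weighted Players and Priority Lists}\label{SECrst}

In the model of \cite{RST19}, the players have weights and each $p_e$ is
injective. The delay of a user is $a_e$ times the total weight of herself and
the users ahead of her.

\begin{theorem}[\cite{RST19}]
In this model, a pure Nash equilibrium may fail to exist, and deciding its
existence is NP-hard. Both statements hold for weighted singleton games, and for
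unit weights with general strategy spaces.
\end{theorem}

\section{Our Model}\label{SECmodel}

We combine the ties of \eqref{EQbv} with the weights of Section~\ref{SECrst}. A
\emph{weighted affine game with priorities} is a tuple
\[
(N,E,(\cS_i)_{i\in N},(w_i)_{i\in N},(p_e)_{e\in E},(a_e,b_e)_{e\in E}),
\]
where $w_i>0$ and $a_e,b_e\in\RR_+$. Let $t^e_{ij}$ be $1$, $1/2$, or $0$
according as $p_e(j)$ is smaller than, equal to, or larger than $p_e(i)$. Thus
$t^e_{ij}+t^e_{ji}=1$ for all $i,j\in N$. The delay that $e$ imposes on
$i\in N_e(S)$ is
\begin{equation}\label{EQdelay}
b_e+a_e\Bigl(w_i+\sum_{j\in N_e(S)\setminus\{i\}}t^e_{ij}w_j\Bigr).
\end{equation}
Apart from $b_e$, this is the expected completion time of $i$ when $e$ serves
its users by priority and breaks ties uniformly at random. Unit weights give
\eqref{EQbv}. Strict priorities and $b_e=0$ give the model of \cite{RST19}. We
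call $w_i\,a(T)$ the \emph{service time} of $i$ on $T$. It is at most
$\gamma_i(S_{-i},T)$ for every $S$.

\section{Weighted Singleton Games}\label{SECsingleton}

When each player uses a single resource, a constant factor suffices. The proof
is a deferred acceptance procedure \cite{GS62} with geometrically growing
budgets; see \cite{DGI06} for deferred acceptance with jobs of different sizes.
The proofs of statements marked $(\star)$ are given in the Appendix.

\begin{theorem}[$\star$]\label{THMsingleton}
Every weighted affine singleton game with priorities has a $64$-approximate pure
Nash equilibrium. For rational data, one can be found in polynomial time.
\end{theorem}

\section{Arbitrary Strategy Spaces}\label{SECmain}

This section proves our main upper bound.

\begin{theorem}\label{THMmain}
For every weighted affine game with priorities and every $\theta\in(0,1]$, there
is a strategy profile $S$ such that
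\begin{equation}\label{EQmain}
\gamma_i(S)\le(1+\theta)\,\gamma_i(S_{-i},T)+\kappa\,w_i\,a(T)
\qquad(i\in N,\ T\in\cS_i),
\end{equation}
where $\kappa=O(\theta^{-2}\log^3 n)$ with an absolute implied constant. In
particular, the game has an $O(\log^3 n)$-approximate pure Nash equilibrium.
\end{theorem}

\subsection{Modified Delays}

The quadratic form of the matrix $t^e=(t^e_{ij})$ is $\frac12(\sum_j y_j)^2$. It
does not detect an exchange of users between the front and the back of the
queue, although such an exchange changes the delays. The following lemma repairs
this at a small distortion. Put $L=\lceil\log_2 n\rceil$ and $\Lambda=6L/\theta$.

\begin{lemma}\label{LEMmatrix}
For each $e\in E$, there is a matrix $M^e\in\RR^{N\times N}$ with
$t^e_{ij}\le M^e_{ij}\le(1+\theta)t^e_{ij}$ for all $i,j$ such that, for all
$y,z\in\RR^N$,
\[
y^\top M^e y\ge0
\qquad\text{and}\qquad
|y^\top M^e z|\le\Lambda\sqrt{y^\top M^e y}\,\sqrt{z^\top M^e z}.
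\]
\end{lemma}

\begin{proof}
Renumber the priority values so that they lie in $[2^L]$. The \emph{dyadic
intervals} are the root $[2^L]$ and the intervals obtained from it by repeated
halving. Give the root the weight $\lambda_I=1$ and every other dyadic interval
the weight $\lambda_I=\theta/L$. Define
\[
M^e_{ij}=t^e_{ij}\sum_{I\colon p_e(i),\,p_e(j)\in I}\lambda_I .
\]
Each value lies in the root and in $L$ other intervals, which gives the bounds
on the entries. Write $y[I]=\sum_{j\colon p_e(j)\in I}y_j$. Since
$t^e_{ij}+t^e_{ji}=1$,
\begin{equation}\label{EQquad}
y^\top M^e y=\frac12\sum_I\lambda_I\,y[I]^2
\ge\frac{\theta}{2L}\sum_{I\ne[2^L]}y[I]^2 .
\end{equation}

Suppose that $p_e(j)<p_e(i)$, and let $I$ be the smallest dyadic interval
containing both values. Then $p_e(j)$ lies in its lower half $I^-$ and $p_e(i)$
in its upper half $I^+$, and $M^e_{ij}$ equals a number $m_I\in[1,2]$ that
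depends only on $I$. If $p_e(j)=p_e(i)$, then $M^e_{ij}=(1+\theta)/2$. Hence
\[
y^\top M^e z=\sum_{|I|>1}m_I\,y[I^+]\,z[I^-]
+\frac{1+\theta}{2}\sum_{|I|=1}y[I]\,z[I].
\]
By the Cauchy--Schwarz inequality, the absolute value is at most
$3(\sum_I y[I]^2)^{1/2}(\sum_I z[I]^2)^{1/2}$, where the sums omit the root. Now
apply \eqref{EQquad}.
\end{proof}

For $y\in\RR^{N\times E}$, let $y_e\in\RR^N$ be its part indexed by $e$. Define
\[
B(y,z)=\sum_{e\in E}a_e\,y_e^\top M^e z_e,\qquad \|y\|=\sqrt{B(y,y)}.
\]
Then $\|\cdot\|$ is the seminorm of a positive semidefinite quadratic form.
Lemma~\ref{LEMmatrix} and the Cauchy--Schwarz inequality give
\begin{equation}\label{EQsector}
|B(y,z)|\le\Lambda\|y\|\,\|z\| .
\end{equation}
Let $v_{i,T}\in\RR^{N\times E}$ have the entry $w_i$ at $(i,e)$ for $e\in T$ and
zeros elsewhere, and let $y(S)=\sum_i v_{i,S_i}$. Put $\sigma_i(T)=w_i^2a(T)$.
Since $M^e_{ii}\le1$, we have $\|v_{i,T}\|^2\le\sigma_i(T)$.

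Fix a partition $\cP$ of $E$. We use $\cP=\{E\}$ for Theorem~\ref{THMmain}; a
finer partition is needed only for the algorithm on networks. Set
\[
F=\Lambda^2\bigl(2\log_2(n|\cP|)+30\bigr),\qquad K=F+\Lambda+1,
\]
and define the \emph{modified cost} of $T$ for $i$ at $y$ by
\[
c_i(T,y)=w_i\,b(T)+K\sigma_i(T)+B(v_{i,T},y).
\]
Comparing the entries of $M^e$ with \eqref{EQdelay}, we obtain, for every
profile $S$,
\begin{equation}\label{EQcompare}
\begin{aligned}
c_i(S_i,y(S))&\ge w_i\gamma_i(S)+(K-1)\sigma_i(S_i),\\
c_i(T,y(S))&\le(1+\theta)\,w_i\gamma_i(S_{-i},T)+K\sigma_i(T).
\end{aligned}
\end{equation}

\subsection{Tolls for Switching}

Let $\varepsilon_0$ be a power of two, to be fixed later, and put
$\varepsilon_k=2^{-k}\varepsilon_0$ and $\eta_k=\varepsilon_k^2/(32n)$. In round
$k$ the error will be at most $\varepsilon_k$. The number of rounds is not
bounded in terms of $n$, so each strategy may receive a substantial toll in only
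a few of them.

For $s>0$, let $\operatorname{rt}(s)$ be the power of two in
$[\sqrt s,2\sqrt s)$; this rounding keeps the tolls rational. For $s\ge0$, define
\[
h_k(s)=\begin{cases}
0 & \text{if } s<\eta_k/|\cP|,\\
\min\{s,\ \varepsilon_k\operatorname{rt}(s)\} & \text{otherwise.}
\end{cases}
\]
The toll added in round $k$ and the toll accumulated before round $k$ are
\[
\delta_{i,k}(T)=4\Lambda^2\sum_{P\in\cP}h_k\bigl(\sigma_i(T\cap P)\bigr),
\qquad
f_{i,k}(T)=\sum_{0\le l<k}\delta_{i,l}(T).
\]

\begin{lemma}\label{LEMtoll}
Let $i\in N$, $T\in\cS_i$, $k\ge0$, and $\sigma=\sigma_i(T)$.
\begin{itemize}
\item[(a)] If $\sigma\le\varepsilon_k^2+\eta_k$, then
$\sigma\le\eta_k+\delta_{i,k}(T)/(4\Lambda^2)$.
\item[(b)] If $\sigma>\varepsilon_k^2+\eta_k$, then
$\delta_{i,k}(T)>2\Lambda^2\varepsilon_k\sqrt\sigma$.
\item[(c)] $0\le f_{i,k}(T)\le F\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
The terms $\sigma_i(T\cap P)$ below the cutoff $\eta_k/|\cP|$ sum to at most
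$\eta_k$. The function $\min\{s,\varepsilon_k\sqrt s\}$ is nondecreasing and
concave and vanishes at $0$, so it is subadditive. Thus, for $\sigma\ge\eta_k$,
\[
\delta_{i,k}(T)\ge4\Lambda^2\min\bigl\{\sigma-\eta_k,\
\varepsilon_k\sqrt{\sigma-\eta_k}\bigr\}.
\]
This proves (a), which is trivial for $\sigma<\eta_k$. It also proves (b),
because there $\sigma-\eta_k>\sigma/4$.

For (c), fix $s>0$. The indices $l$ with $\varepsilon_l<\sqrt s$ contribute at
most $\sum_l2\varepsilon_l\sqrt s\le4s$ to $\sum_l h_l(s)$. Every other index
contributes at most $s$, and contributes only if
$s\le\varepsilon_l^2\le32n|\cP|s$. There are at most
$\frac12\log_2(32n|\cP|)+1$ such indices. Hence $4\Lambda^2\sum_l h_l(s)\le Fs$.
Summing over $P\in\cP$ gives (c).
\end{proof}

\subsection{Existence of Approximate Equilibria}

Call a profile $S$ \emph{$k$-stable} if there is $y\in\RR^{N\times E}$ with
$\|y(S)-y\|\le\varepsilon_k$ and
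\begin{equation}\label{EQstable}
c_i(S_i,y)-f_{i,k}(S_i)\le c_i(T,y)+f_{i,k}(T)
\qquad(i\in N,\ T\in\cS_i).
\end{equation}

\begin{lemma}\label{LEMstep}
If a $k$-stable profile exists, then a $(k+1)$-stable profile exists.
\end{lemma}

\begin{proof}
Let $S$ be $k$-stable with the vector $y$, and write
$\varepsilon=\varepsilon_k$. Each player $i$ is given the options of
\emph{staying} and of \emph{moving} to any $T\in\cS_i$, possibly $T=S_i$.
Suppose that she moves to $T$ with probability $z_{i,T}$ and stays with the
remaining probability. The expected load vector is then
\[
y'=y(S)+\sum_{i,T}z_{i,T}\,(v_{i,T}-v_{i,S_i}).
\]
The \emph{charge} for staying is $c_i(S_i,y')-f_{i,k+1}(S_i)$, and the charge
for moving to $T$ is $c_i(T,y')+f_{i,k+1}(T)$. The charges are continuous in
$z$, which ranges over a product of simplices. By Kakutani's fixed point
theorem, we can choose $z$ so that every player uses only options of minimum
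charge.

If $z_{i,T}>0$, then moving to $T$ is charged no more than staying. Adding this
inequality to \eqref{EQstable} yields
\begin{equation}\label{EQmover}
\delta_{i,k}(S_i)+\delta_{i,k}(T)\le B(v_{i,S_i}-v_{i,T},\,y'-y).
\end{equation}
Put $X=\|y'-y\|$ and
$\Delta=\sum_{i,T}z_{i,T}(\delta_{i,k}(S_i)+\delta_{i,k}(T))$. Multiply
\eqref{EQmover} by $z_{i,T}$, sum, and use \eqref{EQsector}:
\[
0\le\Delta\le B(y(S)-y',\,y'-y)=B(y(S)-y,\,y'-y)-X^2
\le\Lambda\varepsilon X-X^2 .
\]
Therefore $X\le\Lambda\varepsilon$ and $\Delta\le\Lambda^2\varepsilon^2/4$.

By \eqref{EQsector} again, the right-hand side of \eqref{EQmover} is at most
$\Lambda^2\varepsilon(\sqrt{\sigma_i(S_i)}+\sqrt{\sigma_i(T)})$. If the larger
of $\sigma_i(S_i)$ and $\sigma_i(T)$ exceeded $\varepsilon^2+\eta_k$, this would
contradict Lemma~\ref{LEMtoll}(b). So Lemma~\ref{LEMtoll}(a) applies to both
whenever $z_{i,T}>0$, and
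\begin{equation}\label{EQmoved}
\sum_{i,T}z_{i,T}\bigl(\sigma_i(S_i)+\sigma_i(T)\bigr)
\le2n\eta_k+\frac{\Delta}{4\Lambda^2}\le\frac{\varepsilon^2}{8}.
\end{equation}

Now let the players draw their options independently, and let $S'$ be the
resulting profile. Then $\EE\,y(S')=y'$. By independence and \eqref{EQmoved},
\[
\EE\|y(S')-y'\|^2=\sum_i\EE\|v_{i,S'_i}-\EE v_{i,S'_i}\|^2
\le\sum_i\EE\|v_{i,S'_i}-v_{i,S_i}\|^2
\le2\cdot\frac{\varepsilon^2}{8}=\varepsilon_{k+1}^2 .
\]
Fix an outcome of positive probability with
$\|y(S')-y'\|\le\varepsilon_{k+1}$. The option drawn by $i$ has minimum charge.
Since tolls are nonnegative, this charge is at least
$c_i(S'_i,y')-f_{i,k+1}(S'_i)$. Hence \eqref{EQstable} holds for $S'$, $y'$, and
$k+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THMmain}]
We may assume that some $a_e$ is positive. Let each $S_i$ minimize
$c_i(\cdot,0)$, and choose $\varepsilon_0\ge\|y(S)\|$. Then $S$ is $0$-stable
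with $y=0$. Apply Lemma~\ref{LEMstep} until
\begin{equation}\label{EQstop}
\varepsilon_k^2\le\min\{w_i^2a_e\colon i\in N,\ e\in E,\ a_e>0\},
\end{equation}
and let $S$ now be the resulting $k$-stable profile, with the vector $y$. Each
$\sigma_i(T)$ is either zero or at least $\varepsilon_k^2$, so
\[
|c_i(T,y(S))-c_i(T,y)|\le\Lambda\varepsilon_k\sqrt{\sigma_i(T)}
\le\Lambda\sigma_i(T).
\]
Together with \eqref{EQstable}, Lemma~\ref{LEMtoll}(c), and $F+\Lambda=K-1$,
this gives
\[
c_i(S_i,y(S))-(K-1)\sigma_i(S_i)\le c_i(T,y(S))+(K-1)\sigma_i(T).
\]
By \eqref{EQcompare}, inequality \eqref{EQmain} follows with
\begin{equation}\label{EQkappa}
\kappa=2K=O\bigl(\theta^{-2}\log^2n\,\log(n|\cP|)\bigr).
\end{equation}
Take $\cP=\{E\}$. For the last assertion, take $\theta=1$ and use
$w_i\,a(T)\le\gamma_i(S_{-i},T)$.
\end{proof}

\subsection{Computation}

The fixed point in Lemma~\ref{LEMstep} solves a monotone linear complementarity
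problem, and so it can be written as a convex quadratic program in the usual way
\cite{CPS92}. We use the theorem of Kozlov, Tarasov, and Khachiyan \cite{KTK80}:
if a convex quadratic function with rational coefficients attains a minimum on a
polyhedron given by rational inequalities, then an exact minimizer can be found
in polynomial time.

\begin{theorem}\label{THMalg}
For a weighted affine game with priorities and $\theta\in(0,1]$, all given by
rational data, a profile satisfying \eqref{EQmain} can be found in deterministic
polynomial time
\begin{itemize}
\item[(i)] with $\kappa=O(\theta^{-2}\log^3n)$, if the strategies are listed
explicitly;
\item[(ii)] with $\kappa=O(\theta^{-2}\log^2n\,\log(n|E|))$, if $E$ is the arc
set of a directed graph and $\cS_i$ consists of the paths from the origin of $i$
to her destination.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $\cP=\{E\}$. In Lemma~\ref{LEMstep}, all charges are affine in $z$.
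Introduce for each player a variable $\mu_i$, constrained to be at most each of
her charges, and minimize
\[
\sum_{i\in N}\bigl(\text{expected charge of $i$}-\mu_i\bigr).
\]
This objective is $B(y',y')$ plus an affine function, and hence it is convex. It
is nonnegative. It vanishes exactly when each $\mu_i$ is the minimum charge of
$i$ and only options of that charge are used. Since the fixed point exists,
every minimizer provides a suitable $z$.

The outcome $S'$ is found by the method of conditional expectations. Given the
options of players $1,\dots,j$, the conditional expectation of $\|y(S')-y'\|^2$
is
\[
\Bigl\|\sum_{i\le j}(v_{i,S'_i}-\EE v_{i,S'_i})\Bigr\|^2
+\sum_{i>j}\EE\|v_{i,S'_i}-\EE v_{i,S'_i}\|^2,
\]
which is computable in polynomial time. We can take $\varepsilon_0$ of
polynomial encoding length, and then \eqref{EQstop} holds after polynomially
many rounds. The program of round $k$ depends only on the input, on
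$\varepsilon_k$, and on the pure profile $S$. Its encoding length is therefore
polynomial as well.

(ii) Let $\cP$ be the partition into single arcs. The initial profile consists
of shortest paths. The charge for moving to $T$ is the length of $T$ under the
arc lengths
\[
w_ib_e+Kw_i^2a_e+f_{i,k+1}(\{e\})+w_ia_e(M^ey'_e)_i ,
\]
which are affine in $y'$ and nonnegative for $y'\ge0$. Replace the variables
$z_{i,T}$ by a nonnegative origin--destination flow $x_i$ of value
$z_i\in[0,1]$, and put $y'_{i,e}=w_i((1-z_i)\mathbf 1_{e\in S_i}+x_{i,e})$. The
condition that $\mu_i$ is at most the length of every path is expressed by node
potentials. This gives a convex quadratic program of polynomial size, whose
objective is again nonnegative with minimum zero.

Decompose each optimal flow into paths and cycles. As the objective is zero,
every cycle has length zero, so its arcs have $a_e=0$. Deleting the cycles thus
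changes no charge. The remaining paths give a suitable $z$ with polynomial
support, and we continue as in (i). The bound on $\kappa$ is \eqref{EQkappa}.
\end{proof}

\section{A Lower Bound}\label{SEClower}

We next show that a dependence on $n$ is unavoidable.

\begin{theorem}\label{THMlower}
There is a constant $c>0$ such that, for all sufficiently large $n$, some
weighted affine game with priorities and $n$ players has no
$c\sqrt{\log n/\log\log n}$-approximate pure Nash equilibrium. The game has
$b_e=0$ for all $e$, three distinct weights, and three distinct priority orders,
all without ties.
\end{theorem}

The construction is a game of hide and seek. Each of many heavy \emph{hiders}
chooses one of two sides. A lighter \emph{seeker} guesses their sides and
slightly delays each hider whom she guesses correctly. She can be forced to
guess most sides correctly, but not all. A second seeker therefore copies her
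guesses and keeps a small subset, again mostly correct, and so on. In the end,
all seekers delay the same hider. Light \emph{messengers} and an
error-correcting code make the copying exact.

\begin{proof}
Let $\alpha$ be a positive integer. Put $q=21\alpha$, $H=2\alpha q$, and
$n_l=q^{4(H-l)}$ for $l\in[H]$. Let $U=[n_1]\times\{0,1\}$. We construct a game
with no $\alpha$-approximate pure Nash equilibrium.

\medskip\noindent\emph{Resources.}
For each pair in $U$ there are two resources with coefficient $1$, its
\emph{queue} and its \emph{alarm}.

Let $\ell=11n_1$. There is a map $\chi\colon2^U\to\{0,1\}^\ell$ whose values at
distinct sets differ in at least $\ell/4$ coordinates. Indeed, a Hamming ball of
radius $\ell/4$ has at most $2^{0.812\ell}$ points and $0.188\ell\ge|U|$, so the
values can be chosen greedily (the Gilbert--Varshamov bound).

A \emph{channel of strength $s$} is a set of $2\ell$ resources indexed by
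$[\ell]\times\{0,1\}$, each with coefficient $s/\ell$. To \emph{read}
$A\subseteq U$ is to use the $\ell$ resources $(z,\chi(A)_z)$, $z\in[\ell]$. To
\emph{write} $A$ is to use the other $\ell$ resources. A reader and a writer
share no resource if their sets agree, and share resources of total coefficient
at least $s/4$ otherwise. For each $l\in[H-1]$, create channels $C_{l,j}$
($j\in[q^2]$) of strength $n_l/q^2$ and a channel $D_l$ of strength $n_{l+1}$.

\medskip\noindent\emph{Players.}
\begin{itemize}
\item Hider $h\in[n_1]$ has weight $q^2$. She chooses a side $\beta\in\{0,1\}$
and uses the queue of $(h,\beta)$ and the alarm of $(h,1-\beta)$.
\item Seeker $l\in[H]$ has weight $q$. Seeker $1$ chooses a set $A_1\subseteq U$
with exactly one pair for each hider. Seeker $l\ge2$ chooses sets
$A_l\subseteq\hat A_{l-1}\subseteq U$ with $|A_l|=n_l$, and reads $\hat A_{l-1}$
on $D_{l-1}$. Every seeker $l$ uses the queue and the alarm of each pair in
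$A_l$. If $l<H$, she also writes $A_l$ on all the channels $C_{l,j}$.
\item Messenger $(l,j)\in[H-1]\times[q^2]$ has weight $1$. She chooses a subset
of $U$, reads it on $C_{l,j}$, and writes it on $D_l$.
\end{itemize}

\noindent\emph{Priorities.}
The channels rank seeker $1$ first, then the messengers $(1,j)$, then seeker
$2$, then the messengers $(2,j)$, and so on. The queues rank the seekers first,
in the order $H,H-1,\dots,1$. The alarms rank the hiders first and then the
seekers in the order $H,H-1,\dots,1$. Complete each of the three to a strict
order on all players.

\medskip
Suppose that an $\alpha$-approximate pure Nash equilibrium is given. If
messenger $(l,j)$ chooses $A_l$, she pays $n_l/q^2$ for reading and at most
$n_{l+1}q^2=n_l/q^2$ for writing. If she chooses another set, she pays at least
$(q/4)\,n_l/q^2$, and $q/4>2\alpha$. Hence every messenger $(l,j)$ chooses $A_l$.

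Call a pair $(h,\beta)$ a \emph{hit} if hider $h$ chooses side $\beta$, and a
\emph{miss} otherwise. The alarm of a pair is used by a hider exactly when the
pair is a miss. We prove by induction on $l$ that $A_l$ contains fewer than
$n_l/4$ misses, and that $A_l\subseteq A_{l-1}$ if $l\ge2$.

Seeker $l$ has a strategy in which all her pairs are hits and, if $l\ge2$, she
reads $A_{l-1}$. This is clear for $l=1$. For $l\ge2$, the set $A_{l-1}$
contains more than $3n_{l-1}/4\ge n_l$ hits by induction. With this strategy she
pays at most $qn_l$ for reading and at most $qn_l$ for writing. On the queues
and alarms, she pays $2qn_l$ for her own weight and at most
$2q\sum_{j>l}n_j\le qn_l$ for the later seekers, and nobody else is ahead of
her. Her equilibrium cost is therefore at most
\[
5\alpha qn_l<q^2n_l/4 .
\]
For $l\ge2$, reading a set other than $A_{l-1}$ would put her behind $q^2$
messengers on resources of total coefficient at least $n_l/4$. So
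$\hat A_{l-1}=A_{l-1}$. Each miss costs her at least $q^2$, so there are fewer
than $n_l/4$ misses. This completes the induction.

As $n_H=1$, the set $A_H$ consists of one hit $(h,\beta)$. All $H$ seekers use
the queue of this pair. None uses the queue of $(h,1-\beta)$, because that pair
is not in $A_1$. Thus hider $h$ pays $2q^2+Hq=(1+\alpha)\,2q^2$, and would pay
$2q^2$ on the other side. This is a contradiction.

The number of players is $n_1+H+(H-1)q^2\le q^{4H}$, whose logarithm is
$O(\alpha^2\log(2\alpha))$. Given $n$, take the largest $\alpha$ with
$q^{4H}\le n$, so that $\alpha=\Omega(\sqrt{\log n/\log\log n})$. Add players of
weight $1$, each with a single private resource, until there are $n$ players.
\end{proof}

\section{Extension Beyond Affine Delays}\label{SECnonaffine}

We return to the unweighted model of Section~\ref{SECtak}. For $d,\rho\ge1$, say
that a game has \emph{growth $(d,\rho)$} if each resource has a nondecreasing
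function $g_e\colon[1,\infty)\to\RR_+$ such that
\[
g_e(\lambda r)\le\lambda^dg_e(r)\quad(\lambda,r\ge1),
\qquad
g_e(x+y)/\rho\le d_e(x,y)\le g_e(x+y).
\]
For example, let $g_e$ be a polynomial of degree at most $d$ with nonnegative
coefficients. The delay $g_e(x+y)$ has growth $(d,1)$. The expected delay
$\frac1y\sum_{k=1}^yg_e(x+k)$ under random tie-breaking has growth $(d,d+1)$,
since $g_e(x+k)\ge(k/y)^dg_e(x+y)$. For $d=1$, the latter delay is \eqref{EQbv}.

\begin{theorem}[$\star$]\label{THMnonaffine}
Every unweighted priority-based congestion game of growth $(d,\rho)$, with
arbitrary strategy spaces and priorities, has an $O(\rho\log^dn)$-approximate
pure Nash equilibrium. The implied constant depends only on $d$.
\end{theorem}

Sampling once and taking a union bound over the resources would introduce a
dependence on $|E|$. We avoid it by fixing the players in decreasing order of
the scale of their costs. The proof does not use \eqref{EQsector}, and it does
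not give a polynomial algorithm.

\section{Conclusion}

For weighted affine congestion games with inconsistent priorities and arbitrary
strategy spaces, the factor needed for an approximate pure Nash equilibrium is
$(\log n)^{\Theta(1)}$. For singleton games it is a constant.

The exact exponent, which lies between $1/2$ and $3$, remains open. Our lower
bound uses weights and large strategy spaces, so it does not decide whether a
constant factor is possible for unit weights or for networks. We also do not
know whether a polylogarithmic factor suffices when weights and non-affine
polynomial delays are present together.

\appendix
\section{Omitted Proofs}

\subsection{Proof from Section \ref{SECsingleton}}

\begin{proof}[Proof of Theorem \ref{THMsingleton}]
Call $a_ew_i$ the \emph{size} of $i$ on $e$, and let $u_{i,e}=b_e+a_ew_i$. In a
partial assignment, let $\ell_{i,e}$ be the total size of the players $j\ne i$
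on $e$ with $p_e(j)\le p_e(i)$. The delay of $i$ on $e$ lies between
$u_{i,e}+\ell_{i,e}/2$ and $u_{i,e}+\ell_{i,e}$.

Each player has a \emph{budget} $\lambda_i$, initially a power of four smaller
than every positive $u_{i,e}$. All players start unassigned. While some player
$i$ is unassigned, do the following.
\begin{itemize}
\item If no resource $e$ available to $i$ has
$\max\{u_{i,e},\ell_{i,e}\}\le\lambda_i$, multiply $\lambda_i$ by four.
\item Otherwise, assign $i$ to such a resource $e$. Then, while some player $j$
on $e$ has $\ell_{j,e}>4\lambda_j$, evict one such player.
\end{itemize}

We claim the following for every resource $e$, priority value $p$, and power
$\lambda$ of four. If the total size of the players on $e$ with priority value
at most $p$ exceeds $\lambda$ at some moment, then it exceeds $5\lambda/8$ at
all later moments.

Call a player on $e$ \emph{small} if her budget is at most $\lambda/16$, and
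\emph{large} otherwise. Between iterations, a least prioritized small player $j$
on $e$ has $\ell_{j,e}\le\lambda/4$ and size at most $\lambda/16$. So the small
players on $e$ have total size at most $5\lambda/16$ between iterations, and at
most $3\lambda/8$ at all times. At the given moment, the large players with
priority value at most $p$ therefore have total size more than $5\lambda/8$.
This total decreases only when one of them, say $j$, is evicted. Just after that
eviction, the remaining players with priority value at most $p$ have total size
more than $4\lambda_j\ge\lambda$. Hence the large ones among them again have
total size more than $5\lambda/8$. This proves the claim.

By the claim, a player evicted from $e$ with budget $\lambda_j$ cannot return to
$e$ with that budget. Also, a budget of at least $\max_e(b_e+a_e\sum_jw_j)$ is
never raised. The procedure thus stops, and for rational data it takes
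polynomially many steps.

Consider the final profile. A player who never raised her budget is on a
resource with $u_{i,e}=0$, so her cost is zero. Any other player $i$ pays at
most $5\lambda_i$. When she last raised her budget, each available $e$ had
$u_{i,e}>\lambda_i/4$ or $\ell_{i,e}>\lambda_i/4$. By the claim, a deviation to
$e$ now costs her more than
$\frac12\cdot\frac58\cdot\frac{\lambda_i}{4}=5\lambda_i/64$.
\end{proof}

\subsection{Proofs from Section \ref{SECnonaffine}}

The notation here is independent of that in Section~\ref{SECmain}. The growth
condition implies that each $g_e$ is continuous. Let $K$ be a positive even
integer, fixed below. For $x\in[0,1]^{N\times E}$, define
\[
r_{i,e}(x)=K+\sum_{j\colon p_e(j)\le p_e(i)}x_{j,e},
\qquad
c_i(T,x)=\sum_{e\in T}g_e(r_{i,e}(x)).
\]
We identify a profile with its incidence vector. Put $a_e=g_e(K)$ and
$Q=(n+1)^d$, so that $a_e\le g_e(r_{i,e}(x))\le Qa_e$. If $r\ge1$ users of $e$
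are at least as prioritized as $i$ in $(S_{-i},T)$, then
$r_{i,e}(S)\le(K+1)r$. Hence
\begin{equation}\label{EQpad}
\gamma_i(S)\le c_i(S_i,S),\qquad
c_i(T,S)\le\rho(K+1)^d\,\gamma_i(S_{-i},T).
\end{equation}

The \emph{scale} of player $i$ is $s_i=\min_{T\in\cS_i}a(T)$. Given $R\ge2$ and
$M>0$, call $i$ \emph{low} if $s_i\le M$, \emph{middle} if $M<s_i\le RM$, and
\emph{high} otherwise. Call a profile $S$ \emph{$M$-settled} if
\[
c_i(S_i,S)\le4^dc_i(T,S)+M
\qquad\text{for all low or middle $i$ and all $T\in\cS_i$.}
\]

\begin{lemma}\label{LEMscale}
There are constants $\beta,C\ge1$, depending only on $d$, with the following
property. Let $R=6CnQ^2$ and $K\ge10\ln(2^{d+4}\beta Cn^2Q^2R)$. For every
$M$-settled profile $S$, there is an $(M/R)$-settled profile $S'$ such that, with
the players classified according to $M$,
\begin{itemize}
\item[(a)] the high players keep their strategies, and the players of scale zero
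have cost zero;
\item[(b)] $c_i(S'_i,S')\le4^d\beta\,c_i(T,S')+M$ for all middle $i$ and all
$T\in\cS_i$;
\item[(c)] $|c_i(T,S')-c_i(T,S)|\le RM/2$ for all $i$ and all $T\in\cS_i$.
\end{itemize}
\end{lemma}

\begin{proof}
A high player stays. A low player must move to some $T\in\cS_i$, possibly $S_i$,
at the charge $c_i(T,x)$. A middle player may do the same, or stay at the charge
$c_i(S_i,x)/\beta$. Here $z_{i,T}$ is the probability that $i$ moves to $T$, and
$x$ is the expected incidence vector. By Kakutani's theorem, choose $z$ so that
only options of minimum charge are used.

We first bound the amount of movement. Let
\[
u_{i,e}=\mathbf 1_{e\in S_i}\sum_Tz_{i,T},\qquad
v_{i,e}=\sum_{T\ni e}z_{i,T},\qquad
u_e=\sum_iu_{i,e},\qquad v_e=\sum_iv_{i,e},
\]
so that $x_{i,e}=\mathbf 1_{e\in S_i}-u_{i,e}+v_{i,e}$. The costs of the
abandoned and of the adopted strategies, before and after the movement, are
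\begin{align*}
D&=\sum_{i,T}z_{i,T}\,c_i(S_i,S), & D'&=\sum_{i,T}z_{i,T}\,c_i(S_i,x),\\
A&=\sum_{i,T}z_{i,T}\,c_i(T,S),   & A'&=\sum_{i,T}z_{i,T}\,c_i(T,x).
\end{align*}
The minimum charge of a low player is at most $QM$. By this, the choice of $z$,
and the assumption on $S$,
\begin{equation}\label{EQDA}
A'\le D'/\beta+nQM,\qquad D\le4^dA+nM .
\end{equation}

Put $U=\sum_eu_e\,g_e(K+u_e)$ and $V=\sum_ev_e\,g_e(K+v_e)$. For each $e$, the
players $i$ with $\sum_{j\colon p_e(j)\le p_e(i)}u_{j,e}<u_e/2$ contribute at
most $u_e/2$ to $u_e$, as is seen by considering a least prioritized one. All
the others have $r_{i,e}(S)\ge K+u_e/2$. The same argument applies to $v$ and
$x$. Thus
\begin{equation}\label{EQUV}
U\le2^{d+1}D,\qquad V\le2^{d+1}A' .
\end{equation}
Next, $r_{i,e}(x)\le r_{i,e}(S)+v_e$ and $r_{i,e}(S)\le r_{i,e}(x)+u_e$. The
growth condition gives $g_e(r+t)\le2^d(g_e(r)+g_e(K+t))$ for $t\ge0$.
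Consequently, for every $\xi\in(0,1]$,
\begin{align}
D'&\le2^d\Bigl(D+\sum_eu_e\,g_e(K+v_e)\Bigr)\le2^d(D+U+V),\label{EQDp}\\
A&\le2^d\Bigl(A'+\sum_ev_e\,g_e(K+u_e)\Bigr)
\le2^d(A'+\xi U+\xi^{-d}V).\label{EQA}
\end{align}
In \eqref{EQDp} we distinguished whether $v_e\le u_e$, and in \eqref{EQA}
whether $v_e\le\xi u_e$.

Take $\xi=2^{-4d-2}$, and substitute \eqref{EQA} and \eqref{EQUV} into the
second inequality of \eqref{EQDA}. The coefficient of $D$ on the right is $1/2$,
so $D\le C_1A'+2nM$. Then \eqref{EQDp} and \eqref{EQUV} give
$D'\le C_2(A'+nM)$. Here $C_1,C_2\ge1$ depend only on $d$. With $\beta=2C_2$,
the first inequality of \eqref{EQDA} yields $A'\le3nQM$. Hence, with
$C=3C_1+5$,
\begin{equation}\label{EQtouch}
\sum_ea_e(u_e+v_e)\le D+A'\le CnQM .
\end{equation}

Let the players draw their options independently, producing $S'$. Let $Z_e$
count the players who draw a move and have $e\in S_i\cup S'_i$, so that
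$\EE Z_e\le u_e+v_e$. Let $E_1=\{e\colon Z_e\ge1\}$. Let $E_2$ be the set of
resources $e$ such that $r_{i,e}(S')/r_{i,e}(x)\notin[1/2,2]$ for some $i$. We
claim that
\begin{equation}\label{EQbad}
\Pr[e\in E_2]\le2n\exp(-K/10)\,(u_e+v_e).
\end{equation}
Membership in $E_2$ requires $|r_{i,e}(S')-r_{i,e}(x)|\ge t$ for some $i$, where
$t=r_{i,e}(x)/2\ge K/2$. The variable $r_{i,e}(S')-K$ is a sum of independent
indicators with mean at most $2t$. Bernstein's inequality bounds the probability
of this deviation by $2\exp(-3t/14)\le2\exp(-K/10)$. This proves \eqref{EQbad}
if $u_e+v_e\ge1$. If $u_e+v_e<1$, then $|r_{i,e}(S')-r_{i,e}(x)|<Z_e+1$, so
$e\in E_2$ requires $Z_e\ge K/2$. This has probability at most
$(\EE Z_e)^{K/2}/(K/2)!\le2^{1-K/2}(u_e+v_e)$, which proves \eqref{EQbad} again.

By \eqref{EQtouch}, \eqref{EQbad}, and Markov's inequality, some outcome of
positive probability satisfies
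\[
a(E_1)\le3CnQM,\qquad a(E_2)\le6Cn^2Q\exp(-K/10)\,M .
\]
Fix this outcome. Only the resources in $E_1$ change their users, and
$Q\,a(E_1)\le RM/2$, which proves (c). A player of scale zero draws a strategy
of charge zero, on which every $g_e$ vanishes identically. This proves (a).

Finally, for all $i$ and $T$, each of $c_i(T,S')$ and $c_i(T,x)$ is at most
$2^d$ times the other plus $Q\,a(E_2)$. A middle player has
$c_i(S'_i,x)\le\beta c_i(T,x)$, and so
\[
c_i(S'_i,S')\le4^d\beta\,c_i(T,S')+2^{d+1}\beta Q\,a(E_2)
\le4^d\beta\,c_i(T,S')+M/R
\]
by the choice of $K$. This proves (b). For a low player, the same inequality
holds with $1$ in place of $\beta$, which says that $S'$ is $(M/R)$-settled.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THMnonaffine}]
Take the least even $K$ allowed by Lemma~\ref{LEMscale}, so that $K=O(\log n)$
for fixed $d$. If $M_0$ is large enough, then all players are low with respect
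to $M_0$ and every profile is $M_0$-settled. Apply the lemma with
$M=M_0,M_0/R,M_0/R^2,\dots$, and stop after an application in which $M$ is
smaller than every positive scale. Let $S$ be the final profile. The players of
scale zero have cost zero.

Any other player $i$ is middle in exactly one application, say with the
parameter $M$. She is high in all later ones and keeps her strategy. By (c), the
later applications change each $c_i(T,\cdot)$ by at most
$\sum_{j\ge1}R^{1-j}M/2\le M$ in total. By (b) and $M<s_i\le c_i(T,S)$,
\[
c_i(S_i,S)\le4^d\beta\bigl(c_i(T,S)+M\bigr)+2M\le4^{d+1}\beta\,c_i(T,S).
\]
By \eqref{EQpad}, the profile $S$ is a $4^{d+1}\beta\rho(K+1)^d$-approximate
pure Nash equilibrium.
\end{proof}

\end{document}
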